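# A Dimension-Count Proof of De Lathauwer's Uniqueness Criterion for Block Term Tensor Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of De Lathauwer's necessary and sufficient condition for uniqueness of a decomposition $\sum_r E_r\otimes a_r$ in rank-$(L_r,L_r,1)$ terms. The vectors $a_r$ are assumed linearly independent, and competing terms may have rank at most $L_r$. The proof rests on one dimension count and works over any field. We also deduce the geometric form of the criterion, whose necessity needs a correction when the $L_r$ are unequal.**

## I. INTRODUCTION

A block term decomposition writes a tensor as a sum of terms of low multilinear rank [1]. In blind signal separation, each term is a matrix built from one source, tensored with the mixing vector of that source. Uniqueness of the decomposition is what allows the sources to be identified.

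For independent mixing vectors, De Lathauwer [2] characterized uniqueness by a rank condition on linear combinations of the matrices. Yang [3] and Yang, Kang, Peng, Liu and Cheng [4] restated this criterion geometrically, and it is the main theorem of [4] (Theorem II.1 there). When the ranks are unequal, the condition printed in [4] is stronger than De Lathauwer's. It forbids every new matrix of rank at most $\max_r L_r$ in the span of the given matrices, and the sufficiency argument of [4] relies on this. De Lathauwer's condition allows infinitely many such matrices, so one must explain why none of them occurs in a second decomposition.

We explain this with a three-sentence dimension count. The proof needs no induction, ordering of the ranks, matrix inversion, determinant or normal form, and it quotes nothing beyond basic linear algebra. It gives both directions of De Lathauwer's criterion, and hence the sufficiency of the condition in [4].

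The ingredients have precedents. The link between block terms and low-rank bases of a matrix space appears in [5] and [6]. Counting independent vectors below a weight threshold is a standard idea for minimum-weight bases of matroids (see Gale [7]). Nakatsukasa, Soma and Uschmajew use it in an induction to show that greedy bases have minimal ranks (Lemma 1 in [6]). Here we use it once, to identify the basis itself. The identity that proves necessity is the one used in [4], and we claim no novelty for it. We take De Lathauwer's rank condition from Eq. (2.1) in [5]. We have not compared our argument line by line with the original proof in [2].

### A. Tensor algebra in geometric language

Let $\mathbb F$ be a field. We write $\langle\cdots\rangle$ for linear span, and $\sigma_L$ for the set of matrices in $\mathbb F^{J\times K}$ of rank at most $L$.

**Definition I.1.** A *decomposition in rank-$(L_r,L_r,1)$ terms* of $\mathcal T\in\mathbb F^{J\times K}\otimes\mathbb F^I$ is an expression

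$$\mathcal T=\sum_{r=1}^R E_r\otimes a_r,\qquad \operatorname{rank}E_r=L_r\ge 1,\quad a_r\neq0 .$$

**Definition I.2.** (cf. Definition 1.1 in [5]) This decomposition is *essentially unique* if every expression

$$\mathcal T=\sum_{r=1}^R F_r\otimes b_r,\qquad F_r\in\sigma_{L_r},$$

consists of the same $R$ terms, up to order.

Nothing is assumed about the vectors $b_r$. The theorem in [4] lists only the hypothesis $I\ge R$, but its proof takes the $a_r$ to be independent and allows competing matrices in $\sigma_{L_r}$. We make both conventions explicit. Examples II.2 and II.3 show that the theorem is false without them.

### B. Outline of the paper

In Section II we prove the criterion and deduce its geometric form. We then recover the conditions for generic uniqueness given in [4]. In Section III we apply the criterion to mixtures of exponential signals.

## II. CRITERIA OF UNIQUENESS

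We say that a combination $\sum_r w_rE_r$ *involves* $E_r$ if $w_r\ne0$.

**Theorem II.1.** (De Lathauwer [2]) Assume that $a_1,\dots,a_R$ are linearly independent. Then $\mathcal T=\sum_{r}E_r\otimes a_r$ is essentially unique if and only if

$$\operatorname{rank}\sum_{r=1}^R w_rE_r>\max_{r:\,w_r\neq0}L_r\quad\text{whenever at least two }w_r\text{ are nonzero.}\tag{1}$$

*Proof.* $\Leftarrow$

By (1), a combination that involves $E_r$ has rank at least $L_r$, with equality only if it is a multiple of $E_r$. In particular, the $E_r$ are independent.

Let $\mathcal T=\sum_s F_s\otimes b_s$ with $F_s\in\sigma_{L_s}$. Contracting with functionals dual to the $a_r$ puts every $E_r$ in $\langle F_1,\dots,F_R\rangle$. So the $F_s$ form a basis of $\langle E_1,\dots,E_R\rangle$.

Fix $s$, and put

$$Z=\langle E_r: L_r<L_s\rangle .$$

The $F_t$ with $L_t<L_s$ have rank less than $L_s$, so they lie in $Z$. They are independent and there are $\dim Z$ of them, so they span $Z$, and therefore $F_s\notin Z$. Thus $F_s$ involves some $E_r$ with $L_r\ge L_s\ge\operatorname{rank}F_s$, which makes it a multiple of $E_r$.

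Since the $F_s$ are independent, we can reorder and rescale so that $F_r=E_r$ for all $r$. Then $\sum_rE_r\otimes(a_r-b_r)=0$, so $b_r=a_r$ for all $r$.

$\Rightarrow$

Suppose that (1) fails. After scaling, there are $w$ and $t\ne u$ with $w_t=1$, $w_u\neq0$ and $\sum_rw_rE_r\in\sigma_{L_t}$. Then

$$\mathcal T=\Big(\sum_{r}w_rE_r\Big)\otimes a_t+\sum_{r\ne t}E_r\otimes(a_r-w_ra_t)$$

satisfies the rank bounds of Definition I.2. Its $u$-th term is new, because $E_u\neq 0$ and $a_u-w_ua_t$ is not a multiple of any $a_r$. □

We now turn to the geometric form. For $S\subset\{1,\dots,R\}$ and $t\in S$, the condition in [4] is

$$\langle E_r:r\in S\rangle\cap\sigma_{L_t}\subset\bigcup_{r\in S}\langle E_r\rangle .\tag{2}$$

As the left side is a cone, we read the $E_r$ as points of projective space. These points must be distinct, since two proportional matrices violate (1).

**Corollary.** Assume that the $a_r$ are independent and that no two of the $E_r$ are proportional.

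(i) The decomposition is essentially unique if and only if, for all $S$ and $t\in S$, every combination $\sum_{r\in S}w_rE_r\in\sigma_{L_t}$ *with* $w_t\ne0$ lies in $\bigcup_{r\in S}\langle E_r\rangle$.

(ii) If (2) holds for all $S$ and $t\in S$, the decomposition is essentially unique. The converse holds if $L_1=\dots=L_R$.

*Proof.* Case (i): Condition (1) clearly implies the stated condition. Conversely, assume the stated condition. If the $E_r$ are dependent, take a minimal dependent subfamily and a member $E_u$ of least rank in it. Then $E_u$ is a combination of the other members with all coefficients nonzero. The condition makes $E_u$ proportional to one of them, which is excluded. So the $E_r$ are independent, and a combination with two or more nonzero coefficients is not a multiple of any $E_r$. The stated condition now gives (1).

Case (ii): Inclusion (2) implies the condition in (i). If the ranks are equal, the two are equivalent, because $\sigma_{L_t}$ does not depend on $t$ and every nonzero combination involves some $E_t$. □

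**Example II.1.** For unequal ranks, (2) is not necessary. Take independent $a_1,a_2,a_3$ and

$$E_1=\operatorname{diag}(1,0,0,0),\quad E_2=\operatorname{diag}(0,1,0,0),\quad E_3=\operatorname{diag}(0,0,1,1).$$

The rank of a combination is the sum of the ranks of the matrices involved. So (1) holds and the decomposition is unique. But $E_1+E_2$ violates (2) for $S=\{1,2,3\}$ and $t=3$. Hence the "only if" part printed in [4] needs the restriction $w_t\ne0$, which its proof uses tacitly.

**Example II.2.** The hypothesis $I\ge R$ cannot replace independence. If $a_1=a_2$, $E_1=\operatorname{diag}(1,0)$ and $E_2=\operatorname{diag}(0,1)$, then (1) and (2) hold. Yet every splitting of the identity into two matrices of rank one gives a decomposition.

**Example II.3.** If competing matrices must have rank exactly $L_r$, sufficiency still holds but necessity fails, a phenomenon noted in [5]. Take independent $a_1,a_2$ and

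$$E_1=\operatorname{diag}(1,0,1,1),\qquad E_2=\operatorname{diag}(0,1,1,1).$$

The matrix $E_1-E_2$ has rank 2 and violates (1) and (2). However, as in the proof of Theorem II.1, the matrices of any two-term expression form a basis of $\langle E_1,E_2\rangle$. The only matrices of rank 3 in this span are multiples of $E_1$ or $E_2$. So there is just one decomposition with ranks exactly $(3,3)$.

For the remaining results let $\mathbb F=\mathbb R$ or $\mathbb C$. Write $E_r=B_rC_r^{T}$, where $B_r$ and $C_r$ each have $L_r$ independent columns, spanning spaces $U_r$ and $V_r$ respectively. *Generically* means for all $(a_r,B_r,C_r)_r$ outside a proper algebraic subset.

**Theorem II.2.** (cf. Theorems III.1 and III.2 in [4]) Let $R=2$, let $a_1,a_2$ be independent, and put $L=\max\{L_1,L_2\}$.

(i) The decomposition is essentially unique if

$$\dim(U_1+U_2)+\dim(V_1+V_2)>L_1+L_2+L .$$

This holds generically when $J=K>(L_1+L_2+L)/2$.

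(ii) It is not unique if $\min\{J,K\}=L$.

*Proof.* Case (i): We have $w_1E_1+w_2E_2=[w_1B_1\ \ w_2B_2]\,[C_1\ \ C_2]^T$. Sylvester's inequality says that $\operatorname{rank}PQ\ge\operatorname{rank}P+\operatorname{rank}Q-n$ when $P$ has $n$ columns. For $w_1w_2\ne0$ it gives rank greater than $L$, which is (1). When $J=K$, both dimensions generically equal $\min\{J,L_1+L_2\}$, and the last claim follows.

Case (ii): The matrix $E_1+E_2$ has rank at most $L$, so (1) fails. □

**Example II.4.** On the boundary $L_1=L_2=2m$, $J=K=3m$, both outcomes occur when $m\ge2$. Take independent $a_1,a_2$ and

$$E_1=\operatorname{diag}(\mathrm{Id}_m,\mathrm{Id}_m,0),\qquad E_2=\operatorname{diag}(0,D,\mathrm{Id}_m),$$

with $D$ diagonal and invertible. If $D=\mathrm{Id}_m$, then $E_1-E_2$ has rank $2m$ and uniqueness fails. This is the construction behind Theorem III.1(ii) in [4]. If $D$ has distinct diagonal entries and $m\geq2$, every combination involving both matrices has rank at least $3m-1>2m$, and uniqueness holds.

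**Theorem II.3.** Assume that the $a_r$ are independent and that the sum $V_1+\dots+V_R$ is direct. The decomposition is essentially unique if and only if $U_i\not\subset U_j$ for all $i\ne j$. In particular, it is generically unique when

$$I\ge R,\qquad K\ge\sum_rL_r,\qquad J>\max_rL_r .$$

*Proof.* Since $[C_1\ \cdots\ C_R]$ has independent columns,

$$\operatorname{rank}\sum_rw_rE_r=\operatorname{rank}\,[w_1B_1\ \cdots\ w_RB_R]=\dim\sum_{r:\,w_r\ne0}U_r .$$

So (1) says that a sum of two or more of the $U_r$ strictly contains each summand. This holds exactly when no $U_i$ lies in another $U_j$. Under the three inequalities, the two assumptions and all the non-inclusions hold generically. □

**Remark.** The sufficiency in Theorem II.3 is known (see Theorems 1.5 and 1.9 in [5]). It contains the generic uniqueness asserted in Theorem III.3 of [4] and in the corollary following it. The hypotheses $L_i+L_j>L_k$ and $\binom{J}{\max L_r}\ge R$ made there are not needed.

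## III. APPLICATION IN BLIND SIGNAL SEPARATION

We illustrate the criterion on the Hankel model of [2], in the case of simple poles. Let $z_1,\dots,z_P$ be distinct nonzero complex numbers, and consider nonzero sources

$$s_r(n)=\sum_{p=1}^Pc_{rp}z_p^n,\qquad 0\le n\le J+K-2,$$

where $J,K\ge P$. Call $z_p$ a *pole* of such a signal if its coefficient is nonzero. We observe $y(n)=\sum_rs_r(n)a_r$, with independent mixing vectors $a_r$.

Stacking the Hankel matrices of the observed channels gives $\mathcal T=\sum_rE_r\otimes a_r$, where $E_r=(s_r(j+k))_{0\le j<J,\,0\le k<K}$. Let $X=(z_p^j)$ and $Y=(z_p^k)$ be the $J\times P$ and $K\times P$ Vandermonde matrices. Both have independent columns, and

$$\sum_rw_rE_r=X\operatorname{diag}\Big(\sum_rw_rc_{rp}\Big)_{p}\,Y^T .$$

So the rank of a combination is the number of poles of the corresponding signal. By Theorem II.1, the decomposition is essentially unique exactly when every combination of two or more sources has more poles than each source it involves.

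For instance, the sources $z_1^n+z_2^n$ and $z_2^n+z_3^n$ fail this test, since their difference has two poles. The sources $z_1^n$, $z_2^n$ and $z_3^n+z_4^n$ pass it, although the sum of the first two has no more poles than the third. This is the situation of Example II.1, which the dimension count covers and condition (2) does not.

## REFERENCES

[1] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 3, pp. 1033–1066, 2008.

[2] L. De Lathauwer, "Blind separation of exponential polynomials and the decomposition of a tensor in rank-$(L_r,L_r,1)$ terms," *SIAM J. Matrix Anal. Appl.*, vol. 32, no. 4, pp. 1451–1474, 2011.

[3] M. Yang, "On partial and generic uniqueness of block term tensor decompositions," *Ann. Univ. Ferrara*, vol. 60, no. 2, pp. 465–493, 2014.

[4] M. Yang, Z. Kang, C. Peng, W. Liu, and Q. Cheng, "On block term tensor decompositions and its applications in blind signal separation."

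[5] I. Domanov and L. De Lathauwer, "On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms," arXiv:1808.02423.

[6] Y. Nakatsukasa, T. Soma, and A. Uschmajew, "Finding a low-rank basis in a matrix subspace," arXiv:1503.08601.

[7] D. Gale, "Optimal assignments in an ordered set: An application of matroid theory," *J. Combin. Theory*, vol. 4, pp. 176–180, 1968.
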